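# The price of re-planning in robust lot-sizing under yield uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Under yield uncertainty, the lot sizes multiply the random data. The usual probabilistic guarantee for a budget of uncertainty therefore ceases to apply once lots are revised in response to observed yields. We ask how large the budget must be for the robust objective value of the released lots to cover their realized cost with probability $1-\varepsilon$, for every instance and every re-planning policy. We consider single-item lot-sizing with backorders and one budget for all $T$ periods. The scaled yield deviations are independent, with a common mean-zero law on $[-1,1]$, and $T\to\infty$ with this law and $\varepsilon$ fixed. If the law has a bounded density, unrestricted re-planning needs asymptotically the same budget as a fixed sequence of equal lots, which is of order $\sqrt T$. If the likelier endpoint of the yield interval has probability $p>0$, the required budget is $(p+o(1))T$. We determine the whole transition between these two orders in terms of the ratio $R$ between the largest and smallest positive quantities at risk in a lot. When $\ln\ln R=o(T)$, re-planning adds $\ln\ln R/\ln(1/p)$ to the budget, to first order. We also prove an explicit finite-horizon guarantee for bounded deviations with conditional mean zero.

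*Keywords:* Lot-sizing, Yield uncertainty, Robust optimization, Budget of uncertainty, Martingales

## 1. Introduction

In many production systems, the usable fraction of a lot is known only after its release. A planner who commits to a cost figure must allow for this uncertainty. Robust optimization does so by charging for the worst yields in a given set, whose size is controlled by a budget of uncertainty $\Gamma$.

Metzker et al. (2022) develop such a model for single-item lot-sizing. One of their criteria for choosing $\Gamma$ is whether the robust objective value covers a high percentile of the simulated cost. Their plans are static, but they point out that a static model can be run on a rolling horizon. These two observations lead to the question studied here: *how large must the budget be for the robust value to cover the realized cost when the lots respond to earlier yields?*

The question arises because the uncertainty is in the yield. With uncertain demand, the deviation of the inventory from its nominal level does not depend on the lots, and neither does the protection against it. With uncertain yield, both do. A planner who has seen the first yields chooses how much is at stake on the next ones.

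We make three contributions.

First, we give an explicit guarantee for all periods simultaneously and all policies whose quantities at risk vary by a factor of at most $R$. It requires only bounded deviations with conditional mean zero. The dependence of the budget on $R$ is an additive term of about $\log_2\ln R$.

Second, for independent and identically distributed deviations with mass at an endpoint of the yield interval, we find the required budget up to a factor $1+o(1)$ as $T\to\infty$, however $R$ grows with $T$. The required budget ranges from order $\sqrt T$ to a fixed fraction of $T$.

Third, in the same limit, we show that re-planning needs no additional budget, to first order, when little mass lies near the endpoints. This holds without any restriction on the policy. It covers the uniform yields simulated by Metzker et al. (2022).

Section 2 reviews related work. Section 3 defines the problem and derives the results, with the longer proofs placed in the appendices. Section 4 discusses their implications, and Section 5 concludes.

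## 2. Literature Review

Yano & Lee (1995) survey lot-sizing with random yields. Bertsimas & Thiele (2006) apply budgeted uncertainty to inventory problems with uncertain demand, taking the worst case separately in each period. Metzker et al. (2022) use this construction for uncertain yields, and we work with their model.

The probabilistic justification of the budget is due to Bertsimas & Sim (2004). Consider a fixed solution and one robust constraint with $n$ independent, symmetric deviations in $[-1,1]$. They bound the probability of violation by $\exp(-\Gamma^2/(2n))$. Bertsimas et al. (2021) extend such guarantees to general convex uncertainty sets and to constraints concave in the uncertainty. Zhu & Bertsimas (2025) discuss their use with affine decision rules. These results do not cover arbitrary re-planning under yield uncertainty, since the inventory is then in general neither affine nor concave in the deviations.

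Sums with adaptively chosen weights are studied in the theory of self-normalized martingales (de la Peña et al., 2009), usually with the Euclidean norm of the weights as normalizer. Chen et al. (2026) show that the largest expected squared ratio is then of order $\ln T$. A budgeted set normalizes by the sum of the $\Gamma$ largest weights, which behaves differently. The standard treatment of an unknown scale is a union bound over a geometric grid (e.g., Howard et al., 2021). In our problem it gives a budget of order $\sqrt{T(\ln T+\ln\ln R)}$. We obtain order $\sqrt T+\ln\ln R$, together with the sharp constants.

Our lower bounds draw on two earlier ideas. Ben-Eliezer & Yogev (2020) use adaptive bisection to separate the sampled elements of a stream from the others, and we use the same idea to separate lots by their yields. To get the sharp constant, we replace bisection by the feedback coding scheme of Horstein (1963), in the general form that Shayevitz & Feder (2011) call posterior matching. The explicit guarantee uses an inequality of Pinelis (1994). We know of no earlier determination of the budget required when the uncertain coefficients multiply adaptively chosen decisions.

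## 3. Problem statement and required budget

We first recall the robust model and define the required budget. We then prove the explicit guarantee and the asymptotically exact formula.

### 3.1. Robust value and realized cost

An instance has periods $t=1,\dots,T$, demands $d_t\ge0$, and nonnegative setup, production, holding and backorder costs $s_t,v_t,h_t,b_t$. A lot of size $X_t\ge 0$ gives $(\bar\rho_t+\hat\rho_tZ_t)X_t$ good units. Here $Z_t\in[-1,1]$, $\hat\rho_t\ge0$, and the yield interval lies in $(0,1]$. The budget is an integer $\Gamma\in\{1,\dots,T\}$, and the uncertainty set for period $t$ is
$$\mathcal U_t=\Big\{z\in[-1,1]^t:\ \sum_{\tau\le t}|z_\tau|\le\Gamma\Big\}.$$

We call $a_t=\hat\rho_tX_t$ the *exposure* of lot $t$, and we write
$$\bar I_t=\sum_{\tau\le t}(\bar\rho_\tau X_\tau-d_\tau),\qquad S_t=\sum_{\tau\le t}a_\tau Z_\tau,\qquad P_t=\max_{z\in\mathcal U_t}\sum_{\tau\le t}a_\tau z_\tau .$$
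Thus $P_t$ is the sum of the $\Gamma$ largest exposures up to period $t$, padded with zeros if necessary. Let $m_t$ be the $\Gamma$-th largest of them, with $m_0=0$. For every $\lambda\ge0$,
$$P_t\le\Gamma\lambda+\sum_{\tau\le t}(a_\tau-\lambda)^+,\quad\text{with equality at }\lambda=m_t. \tag{1}$$

The robust and realized inventory costs of period $t$ are
$$H_t=\max\{h_t(\bar I_t+P_t),\,-b_t(\bar I_t-P_t)\},\qquad C_t=\max\{h_t(\bar I_t+S_t),\,-b_t(\bar I_t+S_t)\}.$$
The robust objective value is $\sum_tH_t$ plus the setup and production costs. The realized cost is $\sum_tC_t$ plus the same costs.

**Definition 3.1** (Overrun and breach). An *overrun* occurs if $\sum_tC_t>\sum_tH_t$. A *breach* occurs if $|S_t|>P_t$ for some $t$.

An overrun implies a breach, because $|S_t|\le P_t$ gives $C_t\le H_t$.

### 3.2. Re-planning policies

Let $\mathcal F_t$ be the information available after period $t$, which includes $Z_1,\dots,Z_t$. A *policy* is a sequence of lots such that $X_t$ is $\mathcal F_{t-1}$-measurable. It may be randomized. We use two assumptions on the yields.

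**(M)** $\mathbb E[Z_t\mid\mathcal F_{t-1}]=0$ for every $t$.

**(I)** Each $Z_t$ is independent of $\mathcal F_{t-1}$ and distributed as a fixed variable $Z\in[-1,1]$ with mean zero and variance $\sigma^2>0$.

Under (I), we put $p=\max\{\mathbb P(Z=1),\mathbb P(Z=-1)\}$. The zero mean gives $p\le1/2$.

**Definition 3.2** (Range). A policy has *range at most $R$* if there is a constant $c>0$ such that all its exposures lie in $\{0\}\cup[c,cR]$. The value $R=\infty$ means no restriction. By a change of units, we take $c=1$.

**Definition 3.3** (Required budget). Assume (I) and fix $\varepsilon\in(0,1)$. The *required budget* $\Gamma^*(T,R)$ is the least $\Gamma$ for which $\mathbb P(\text{overrun})\le\varepsilon$ for every instance with $T$ periods and every policy of range at most $R$.

The budget $\Gamma=T$ always suffices. The robust value in this definition is that of the lots actually released. A guarantee announced in advance follows from it. If a planner revises lots within the range but keeps the robust value of the whole sequence below a promised amount, then the realized cost respects that promise with probability at least $1-\varepsilon$.

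### 3.3. An explicit guarantee

Let $\Lambda=\{(1+1/\Gamma)^j:j\in\mathbb Z\}$ be a grid of *scales*. An interval $[\alpha,\beta]\subset(0,\infty)$ contains at most $1+2\Gamma\ln(\beta/\alpha)$ scales. When $m_t>0$, let $\lambda_t$ be the least scale that is at least $m_t$. For a policy of range at most $R<\infty$, all $\lambda_t$ lie in a fixed set of at most $2+2\Gamma\ln R$ scales. Define
$$g(x,z)=xz-(x-1)^+ .$$

**Lemma 3.1.** *If $S_t>P_t$, then $m_t>0$ and $\sum_{\tau\le t}g(a_\tau/\lambda_t,Z_\tau)>\Gamma-1$.*

*Proof.* If $m_t=0$, then $P_t=\sum_{\tau\le t}a_\tau\ge S_t$. Otherwise, $\Gamma m_t\ge\Gamma^2\lambda_t/(\Gamma+1)\ge(\Gamma-1)\lambda_t$. The equality case of (1) then gives $P_t\ge(\Gamma-1)\lambda_t+\sum_{\tau\le t}(a_\tau-\lambda_t)^+$. Substitute this in $S_t>P_t$ and divide by $\lambda_t$. □

The case $S_t<-P_t$ is treated by replacing every $Z_\tau$ with $-Z_\tau$. The next lemma restricts a union bound to the scales that a policy actually visits.

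**Lemma 3.2.** *Let $r_\tau\ge0$ be $\mathcal F_{\tau-1}$-measurable, and let $0<\alpha\le\beta$. Say that a scale $\lambda$ opens in the first period $\tau$ with $r_\tau/\lambda\in[\alpha,\beta]$. Suppose that events $E(\lambda,\tau)$ satisfy $\mathbb P(E(\lambda,\tau)\mid\mathcal F_{\tau-1})\le\delta$. Then the probability that $E(\lambda,\tau)$ occurs for some scale $\lambda$ and its opening period $\tau$ is at most $T(1+2\Gamma\ln(\beta/\alpha))\delta$.*

*Proof.* The event that $\lambda$ opens in period $\tau$ belongs to $\mathcal F_{\tau-1}$. Summing over $(\lambda,\tau)$ bounds the probability by $\delta$ times the expected number of opened scales. Each period opens at most $1+2\Gamma\ln(\beta/\alpha)$ scales. □

We use two known inequalities. *Ville's inequality* states that a nonnegative supermartingale starting at 1 reaches a level $y$ with probability at most $1/y$. *Pinelis's inequality* (Pinelis, 1994, Theorem 3.5) states that a Hilbert-space martingale with $N_0=0$ and increments of norm at most 1 satisfies $\mathbb P(\max_{t\le T}\|N_t\|\ge y)\le2e^{-y^2/(2T)}$.

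**Proposition 3.1.** *Assume (M), and let $y,w>0$ satisfy $y+w\le\Gamma-1$.*

*(a) For every policy of range at most $R<\infty$,*
$$\mathbb P(\text{breach})\le2e^{-y^2/(2T)}+4(1+\Gamma\ln R)\,2^{-w}.$$

*(b) For every policy and every $\eta\in(0,1)$,*
$$\mathbb P(\text{breach})\le2e^{-y^2/(2T)}+2T\big(1+2\Gamma\ln(1/\eta)\big)2^{-w}+\mathbb P\big(\max_t|Z_t|>1-\eta\big).$$

*Proof.* Write $g(x,z)=\min\{x,1/x\}\,z+\psi(x,z)$, where $\psi(x,z)=0$ for $x\le1$ and
$$\psi(x,z)=(x-1/x)z-(x-1)\qquad\text{for }x>1.$$

We bound the first part for all scales at once. In $L^2(0,\infty)$, let $\chi_a(r)=a^{-1}\sqrt{2r}\,\mathbf 1\{r\le a\}$ for $a>0$, and let $\chi_0=0$. For $a,\lambda>0$, integration gives $\langle\chi_a,\chi_\lambda\rangle=\min\{a/\lambda,\lambda/a\}$, so $\|\chi_a\|=1$. The martingale $N_t=\sum_{\tau\le t}Z_\tau\chi_{a_\tau}$ therefore satisfies
$$\Big|\sum_{\tau\le t}\min\{a_\tau/\lambda,\lambda/a_\tau\}Z_\tau\Big|=|\langle N_t,\chi_\lambda\rangle|\le\|N_t\|.$$
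By Pinelis's inequality, this is less than $y$ for all $t$ and $\lambda$, except with probability $2e^{-y^2/(2T)}$.

For the second part, fix $x>1$. Convexity in $z$ and (M) give
$$\mathbb E\big[2^{\psi(x,Z_\tau)}\mid\mathcal F_{\tau-1}\big]\le\tfrac12\big(2^{\psi(x,1)}+2^{\psi(x,-1)}\big)=2^{-1/x}+2^{1/x-2x}\le1 .$$
The last step uses $2^{-1/x}\le1-1/(2x)$ and $2^{1-2x}\le1/(2x)$. Hence, for each $\lambda$, the process $2^{\sum_{\tau\le t}\psi(a_\tau/\lambda,Z_\tau)}$ is a supermartingale. By Ville's inequality, its exponent reaches $w$ with probability at most $2^{-w}$. A union bound over $2+2\Gamma\ln R$ scales and two signs, together with Lemma 3.1, proves (a).

For (b), open $\lambda$ when $a_\tau/\lambda\in[1,1/\eta]$. If $x>1/\eta$ and $z\le1-\eta$, then $\psi(x,z)\le1-\eta x<0$. So, when $\max_t|Z_t|\le1-\eta$, all terms of the exponent before the opening are nonpositive. The sum from the opening period onward reaches $w$ with conditional probability at most $2^{-w}$. Apply Lemma 3.2 for each sign. □

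### 3.4. The exact asymptotic budget

Let $W$ be a standard Brownian motion, and define $z_\varepsilon$ by $\mathbb P(\max_{0\le s\le1}|W_s|>z_\varepsilon)=\varepsilon$. For $p>0$, define
$$\Psi(f)=\int_0^f\ln\frac{1-x}{p-x}\,dx,\qquad0\le f\le p .$$
This function is increasing, with $\Psi'(0)=\ln(1/p)$ and $\Psi(p)=-p\ln p-(1-p)\ln(1-p)$. Let $\Phi$ be its inverse, extended by the value $p$ on $[\Psi(p),\infty]$.

**Theorem 3.1.** *Assume (I), with $\varepsilon$ and the law of $Z$ fixed. Let $R=R_T\in[e,\infty]$ be any sequence, and put $\kappa=\ln\ln R$. The following hold as $T\to\infty$.*

*(a) If $p>0$, then*
$$\Gamma^*(T,R)=(1+o(1))\Big(\sigma z_\varepsilon\sqrt T+T\,\Phi(\kappa/T)\Big).$$
*In particular, $\Gamma^*(T,\infty)=(p+o(1))T$, and for $\kappa=o(T)$,*
$$\Gamma^*(T,R)=(1+o(1))\Big(\sigma z_\varepsilon\sqrt T+\frac{\ln\ln R}{\ln(1/p)}\Big).$$

*(b) If $p=0$, then $\Gamma^*(T,R)=(1+o(1))\,\sigma z_\varepsilon\sqrt T+o(\min\{\kappa,T\})$.*

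*(c) If $\mathbb P(|Z|>1-\eta)\ln\ln(1/\eta)\to0$ as $\eta\to0$, then $\Gamma^*(T,R)=(1+o(1))\,\sigma z_\varepsilon\sqrt T$, even for $R=\infty$. This holds in particular when $Z$ has a bounded density.*

It suffices to prove the theorem along subsequences on which $\kappa/\sqrt T$ and $\kappa/T$ converge in $[0,\infty]$. Write $\bar\kappa=\lim\kappa/T$.

Both halves of the proof use the following identity. For $0\le f<p$, put
$$u=\frac{p-f}{1-f},\qquad D(u)=p\ln\frac pu+(1-p)\ln\frac{1-p}{1-u}\ge0 .$$
Then
$$\Psi(f)=f\ln\frac1u-D(u)=f\ln\frac1p+(p-f)\ln\frac up+(1-p)\ln\frac{1-u}{1-p}. \tag{2}$$
Indeed, the middle expression vanishes at $f=0$. Its partial derivative in $u$ is $(p-f)/u-(1-p)/(1-u)=0$, so its total derivative in $f$ is $\ln(1/u)=\Psi'(f)$.

#### 3.4.1. Upper bounds

We split each exposure at the current threshold $m_{\tau-1}$. Fix a constant $L\ge1$, put $x_\tau(\lambda)=(a_\tau-m_{\tau-1})^+/\lambda$, and define
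$$
\begin{aligned}
V_t&=\frac1{m_t}\sum_{\tau\le t}\min\{a_\tau,m_{\tau-1}\}Z_\tau\qquad(V_t=0\text{ if }m_t=0),\\
A_t(\lambda)&=\sum_{\tau\le t}x_\tau(\lambda)Z_\tau\,\mathbf 1\{x_\tau(\lambda)\le L,\ m_{\tau-1}\le\lambda\},\\
B_t(\lambda)&=\sum_{\tau\le t}\big(1-x_\tau(\lambda)(1-Z_\tau)\big)\mathbf 1\{x_\tau(\lambda)>L\}.
\end{aligned}
$$
Since $a_\tau=\min\{a_\tau,m_{\tau-1}\}+\lambda x_\tau(\lambda)$, we have
$$g(a_\tau/\lambda,Z_\tau)\le\min\{a_\tau,m_{\tau-1}\}Z_\tau/\lambda+g(x_\tau(\lambda),Z_\tau).$$
Also, $g(x,z)\le xz$ for all $x$, and $g(x,z)=1-x(1-z)$ for $x>L$. Finally, $m_{\tau-1}\le m_t\le\lambda_t$ for $\tau\le t$. Lemma 3.1 therefore gives
$$S_t>P_t\quad\Longrightarrow\quad\Gamma-1<|V_t|+|A_t(\lambda_t)|+B_t(\lambda_t). \tag{3}$$

The first term accounts for $\sigma z_\varepsilon\sqrt T$, the second is negligible, and the third is the price of re-planning. Below, *w.h.p.* means with probability tending to 1, uniformly over $\Gamma\le T$ and over the policies considered.

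**Proposition 3.2.** *Assume (I).*

*(a) For every fixed $z>0$, uniformly over budgets and policies,*
$$\mathbb P\big(\max_t|V_t|>\sigma z\sqrt T\big)\le\mathbb P\big(\max_{s\le1}|W_s|>z\big)+o(1).$$

*(b) W.h.p., $|A_t(\lambda)|\le1+\sqrt{6L(L+1)\Gamma\ln T}$ for all $t$ and all $\lambda\in\Lambda$.*

*Proof.* See Appendix A. □

**Proposition 3.3.** *Assume (I), and fix $\theta>0$. In each case below, if $L$ is a sufficiently large constant, then w.h.p. $B_t(\lambda_t)\le k$ for all $t$ with $m_t>0$.*

*(a) The range is at most $R\in[e,\infty)$, $pe^\theta<1$, and $k=(\kappa+2\ln T)/\theta$.*

*(b) The range is at most $R\in[e,\infty)$, the constants $u\in(0,p)$ and $\delta>0$ are fixed, $ue^\theta<1$, and $k=\big(\kappa+2\ln T+(D(u)+\delta)T\big)/\theta$.*

*(c) The policy is arbitrary, $pe^\theta<1$, $\eta=\eta_T\in(0,1/e]$, and*
$$k=\#\{\tau\le T:|Z_\tau|>1-\eta\}+\big(\ln\ln(1/\eta)+3\ln T\big)/\theta .$$

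*Proof.* See Appendix B. □

*Proof of the upper bounds in Theorem 3.1.* Replacing $Z$ by $-Z$ leaves $p$, $|V_t|$ and $|A_t|$ unchanged. We take $L$ large enough for both signs. Suppose that a deterministic $k_T\ge0$ bounds the term $B$ w.h.p. for both signs. Fix $z>z_\varepsilon$ and $\delta>0$, and let
$$\Gamma=\big\lceil(1+\delta)(\sigma z\sqrt T+k_T)\big\rceil .$$
If $\Gamma>T$, then $\Gamma^*\le\Gamma$ trivially. Otherwise, since $\sqrt{\Gamma\ln T}=o(\Gamma)$, implication (3) and Proposition 3.2 show that a breach has probability less than $\varepsilon$ for large $T$. Hence
$$\Gamma^*(T,R)\le(1+o(1))(\sigma z_\varepsilon\sqrt T+k_T).$$
It remains to choose $k_T$.

If $\bar\kappa=0$, use Proposition 3.3(a). Let $\theta$ approach $\ln(1/p)$, or $\infty$ when $p=0$. For $p>0$, note that $T\Phi(\kappa/T)=(1+o(1))\kappa/\ln(1/p)$.

If $p>0$ and $0<\bar\kappa<\Psi(p)$, use Proposition 3.3(b) with $f=\Phi(\bar\kappa)$ and $u=(p-f)/(1-f)$. Let $\theta$ approach $\ln(1/u)$ and $\delta$ approach 0. By (2), $\lim k_T/T$ approaches $(\Psi(f)+D(u))/\ln(1/u)=f$.

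In the remaining cases with $\bar\kappa>0$, use Proposition 3.3(c) with a small fixed $\eta$. A lot counted there can contribute positively only for the sign of its own deviation, so for each sign the count may be restricted to that sign (see Appendix B). The law of large numbers then allows $k_T=(p+\delta)T$ for any $\delta>0$. This completes the upper bounds in (a) and (b).

For part (c) of the theorem, we have $p=0$. Use Proposition 3.3(c) with $\theta=1$ and $\eta=\exp(-e^{\delta\sqrt T})$. The expected count is $T\,\mathbb P(|Z|>1-\eta)=o(\sqrt T)$. Markov's inequality allows $k_T=3\delta\sqrt T$, and $\delta>0$ is arbitrary. □

#### 3.4.2. Lower bounds

A policy can exhaust the budget by arranging that its largest lots are all lots with an extreme yield. It cannot foresee the yields, but it can choose later lot sizes so that this ordering holds in the end. The next proposition measures the precision needed to do so.

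**Proposition 3.4.** *Assume (I) with $\mathbb P(Z=1)=p>0$. Fix $f\in(0,p)$ and $\delta\in(0,1)$. For every $n$, there is a randomized rule that runs for at most $n$ periods and chooses a point $j_t\in(0,1)$ before each $Z_t$ is observed. It ends with an interval $J\subseteq[0,1]$ that has no chosen point in its interior, and $Z_t=1$ for every point $j_t\ge\sup J$. With probability tending to 1 as $n\to\infty$, there are at least $(1-\delta)fn$ such points and*
$$|J|\ge\exp\big(-(1+\delta)\Psi(f)n\big).$$

*Proof.* See Appendix C. □

*Proof of the lower bounds in Theorem 3.1.*

**Step 1: equal lots.** Take $\bar\rho_t=1/2$, $\hat\rho_t=1/(4T)$ and $X_t=4T$. Then $a_t=1$ and $P_t=\min\{t,\Gamma\}$. Choose the demands so that $\bar I_t=(-1)^tP_t$. They are nonnegative because $\bar\rho_tX_t=2T$. Set $(h_t,b_t)=(1,0)$ in odd periods and $(0,1)$ in even periods.

Every $H_t$ is then zero. The cost $C_t$ equals $(S_t-P_t)^+$ in odd periods and $(-S_t-P_t)^+$ in even periods. An overrun therefore occurs whenever $|S_t|>\Gamma+1$ for some $t<T$. Donsker's theorem gives
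$$\Gamma^*(T,R)\ge(1-o(1))\,\sigma z_\varepsilon\sqrt T .$$
This proves the lower bounds in (b) and (c), and in (a) when $\kappa=o(\sqrt T)$.

**Step 2: sorting the lots.** Now let $p>0$ and $\lim\kappa/\sqrt T>0$. By reducing $R$, we may assume $\kappa\le\Psi(p)T$, which leaves the claimed formula unchanged. Fix any constant yield interval of positive width.

Suppose that $\mathbb P(Z=1)=p$. It suffices to find a policy that reaches $S_t>P_t$ with probability greater than $\varepsilon$. The policy can then stop producing, so that $S_T>P_T$. This is an overrun for the instance with zero demand and with $h_T=1$ as its only nonzero cost. If instead $\mathbb P(Z=-1)=p$, apply the construction to $-Z$. In that case take $b_T=1$ as the only nonzero cost, with $d_T$ above the largest possible output.

The policy has at most $M$ *epochs*, where $M$ is a constant. Epoch $i$ begins with a *sorting stage*. This stage runs the rule of Proposition 3.4, using the exposure $R^{(i-1+j)/M}$ for the point $j$. The lots of this stage with $j_t\ge\sup J$ are called *kept*. A *walk stage* follows, in which every lot has the exposure $\lambda$ that corresponds to the midpoint of $J$.

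Suppose that
$$|J|\ln R\ge2M\ln T. \tag{4}$$
Then every lot released before this walk stage, other than the kept lots of the current epoch, has exposure at most $\lambda/T$. Let $k$ be the number of kept lots, $K$ their total exposure, and $U$ the current sum of the deviations in the walk stage. We have $S_t\ge K+\lambda U-\lambda$, and (1) gives $P_t\le K+(\Gamma-k)\lambda$. Thus
$$S_t-P_t\ge\lambda\,(k+U-1-\Gamma). \tag{5}$$

**Step 3: the case $\bar\kappa>0$.** Take $M=1$, $n=T$ and no walk stage. Choose $0<f<\Phi(\bar\kappa)$, and then $\delta$ such that $(1+\delta)\Psi(f)<\bar\kappa$. With probability tending to 1, condition (4) holds and $k\ge(1-\delta)fT$. By (5), every $\Gamma<(1-\delta)fT-1$ is insufficient. Let $\delta\to0$ and then $f\to\Phi(\bar\kappa)$.

**Step 4: the case $\bar\kappa=0$.** Fix $f\in(0,p)$, $z\in(0,z_\varepsilon)$ and a small $\delta>0$. Take
$$n=\Big\lfloor\frac{(1-\delta)\kappa}{(1+\delta)\Psi(f)}\Big\rfloor .$$
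Then $n\to\infty$ and $n=o(T)$. With probability tending to 1, every sorting stage has $k\ge(1-\delta)fn$ and $|J|\ln R\ge e^{\delta\kappa}$, which implies (4). End an epoch as soon as its walk sum $U$ falls below $-\delta\sqrt T$.

Whether a period belongs to a walk stage is known in advance. The deviations of all walk stages can therefore be taken as consecutive terms of one independent sequence, with partial sums $U_0=0,U_1,\dots$. For large $T$, at least $N=\lfloor(1-\delta)T\rfloor$ periods are available for these stages. The $M$ epochs can all end within $N$ walk steps only if $\min_{i\le N}U_i<-M\delta\sqrt T$. By Kolmogorov's inequality, this has probability at most $\sigma^2/(M\delta)^2$.

Each walk stage starts at an index $i_0$ where the sequence $(U_i)$ is at its running minimum. If step $i$ belongs to this stage, then $U_l\ge U_{i_0}-\delta\sqrt T$ for all $l<i$. Hence
$$U=U_i-U_{i_0}\ge U_i-\min_{l<i}U_l-\delta\sqrt T .$$
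By Lévy's theorem, the process $W_s-\min_{r\le s}W_r$ has the law of $|W|$. With Donsker's theorem, this gives
$$\mathbb P\Big(\max_{1\le i\le N}\big(U_i-\min_{l<i}U_l\big)>\sigma z\sqrt T\Big)\longrightarrow\mathbb P\Big(\sqrt{1-\delta}\,\max_{s\le1}|W_s|>z\Big).$$
The limit exceeds $\varepsilon$ when $\delta$ is small. Choose $M$ so that it also exceeds $\varepsilon+\sigma^2/(M\delta)^2$. By (5), for large $T$, every budget
$$\Gamma\le(1-\delta)fn+(\sigma z-\delta)\sqrt T-1$$
is insufficient. Let $\delta\to0$, $z\to z_\varepsilon$ and $f\to0$. Since $f/\Psi(f)\to1/\ln(1/p)$, the lower bound follows. □

## 4. Results and discussions

### 4.1. Uniform yields

For uniform yields, $\sigma^2=1/3$ and Theorem 3.1(c) applies. The leading term of the required budget is already attained by the equal lots of Step 1, and no re-planning policy increases it. Table 1 evaluates this term with $z_{0.05}\approx2.241$ and $z_{0.01}\approx2.807$.

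*Table 1: Leading term of the required budget for uniform yields*

| $T$ | 95% coverage | 99% coverage |
|---|---|---|
| 24 | 6.3 (0.26T) | 7.9 (0.33T) |
| 96 | 12.7 (0.13T) | 15.9 (0.17T) |
| 384 | 25.4 (0.07T) | 31.8 (0.08T) |

These values are asymptotic approximations rather than finite-horizon guarantees. The first row lies in the interval from $0.2T$ to $0.4T$ that Metzker et al. (2022) recommend from experiments with at most 24 periods. The other rows indicate that, as far as coverage is concerned, the fraction can decrease as the horizon grows.

### 4.2. Yields with mass at an endpoint

Without a limit on the range, the classical guarantee can fail by a wide margin. Let $Z=\pm1$ with equal probabilities, and use plain bisection in Step 2 with $M=1$. That is, choose the midpoint of the current interval, retain the lower half after $Z_t=1$, and retain the upper half otherwise. Every lot with $Z_t=1$ is kept, and (4) holds for $\ln R=2^{T+1}\ln T$.

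For $T=100$ and $\Gamma=40$, inequality (5) gives $S_T>P_T$ whenever at least 42 deviations equal 1. This has probability greater than $0.95$. For any fixed plan, the bound of Bertsimas & Sim (2004) on the same event is $e^{-8}<0.0004$.

Such a policy is artificial, and we do not claim that a cost-minimizing planner would follow it. Theorem 3.1 shows that its enormous range cannot be avoided: re-planning changes the leading term only if $\ln\ln R$ is at least of order $\sqrt T$.

The weak dependence on $R$ is also visible at finite horizons. Take $T=1000$ and $y=110$ in Proposition 3.1(a). Under (M) alone, the budget $\Gamma=132$ gives 99% coverage for every policy of range at most $10^6$. The budget $\Gamma=136$ does so for range at most $10^{100}$.

## 5. Conclusion

We have studied how large a budget of uncertainty must be when lots respond to observed yields. For independent, identically distributed deviations and long horizons, the answer depends on the yield distribution near the ends of its interval. With a bounded density, re-planning needs no additional budget to first order. With endpoint mass $p>0$, it adds $T\Phi(\ln\ln R/T)$, which is negligible for ordinary ranges and reaches $pT$ for unrestricted policies.

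Two questions remain. For laws with $p=0$ that fail the condition of Theorem 3.1(c), we have only the bounds of part (b), which need not match when the range is very large. We have also used one budget for all periods. Budgets that vary with the period would require a further argument, because the thresholds $m_t$ need not then be monotone.

## Appendices

### Appendix A. Proof of Proposition 3.2

*Part (a).* The threshold $m_t$ is nondecreasing and $\mathcal F_{t-1}$-measurable. Hence
$$V_t=\alpha_tV_{t-1}+\beta_tZ_t,$$
where $\alpha_t=m_{t-1}/m_t$ and $\beta_t=\min\{a_t,m_{t-1}\}/m_t$ lie in $[0,1]$ and are $\mathcal F_{t-1}$-measurable. Both are taken to be zero if $m_t=0$.

Fix $\delta>0$. On the rectangle $0\le s\le1$, $|y|\le z+\delta$, define
$$\varphi(s,y)=\mathbb P\Big(\max_{0\le r\le1+\delta-s}|y+W_r|\ge z+\delta\Big).$$
This function solves $\varphi_s+\frac12\varphi_{yy}=0$. Its derivatives of every order are bounded on the rectangle, because the remaining time is at least $\delta$ and its cosine series can be differentiated term by term.

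The function $\varphi$ is nonincreasing in $s$, so $\varphi_{yy}\ge0$. It is also even in $y$. Therefore $\varphi(s,\alpha y)\le\varphi(s,y)$ for $\alpha\in[0,1]$.

Put $y_t=V_t/(\sigma\sqrt T)$, and stop at the first period with $|y_t|>z$. For large $T$, the stopped process stays in $[-z-\delta,z+\delta]$. Before stopping, a Taylor expansion around $y'=\alpha_ty_{t-1}$ gives
$$
\begin{aligned}
\mathbb E\big[\varphi(t/T,y_t)\mid\mathcal F_{t-1}\big]
&=\varphi(t/T,y')+\frac{\beta_t^2}{2T}\varphi_{yy}(t/T,y')+O(T^{-3/2})\\
&\le\varphi(t/T,y')-\frac1T\varphi_s(t/T,y')+O(T^{-3/2})\\
&\le\varphi\big((t-1)/T,y_{t-1}\big)+O(T^{-3/2}).
\end{aligned}
$$
The implied constants depend only on $z$, $\delta$ and $\sigma$.

If the process stops, the value of $\varphi$ is at least $\mathbb P(\max_{r\le\delta}W_r\ge\delta)=\mathbb P(|W_1|\ge\sqrt\delta)$. Summing over the periods and using $\varphi\ge0$, we obtain
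$$\mathbb P\big(\max_t|y_t|>z\big)\;\mathbb P\big(|W_1|\ge\sqrt\delta\big)\le\varphi(0,0)+O(T^{-1/2}).$$
Let $T\to\infty$ and then $\delta\to0$.

*Part (b).* Every positive number lies in at most $\Gamma$ of the intervals $(m_{\tau-1},a_\tau]$. Indeed, once $\Gamma$ exposures have reached that number, so has the threshold.

Fix $\lambda$. For a period counted in $A(\lambda)$, the interval has length $\lambda x_\tau(\lambda)$ and lies in $(0,(L+1)\lambda]$. Over these periods, therefore, $\sum x_\tau(\lambda)\le(L+1)\Gamma$ and
$$\sum x_\tau(\lambda)^2\le\nu:=L(L+1)\Gamma .$$

Open $\lambda$ when $x_\tau(\lambda)\in[1/T,L]$. The terms before the opening contribute at most 1 in absolute value. From the opening period onward, for every real $\theta$, the process $\exp(\theta\sum x_\tau Z_\tau-\frac12\theta^2\sum x_\tau^2)$ is a supermartingale, where both sums run over counted periods. By Ville's inequality, $|\sum x_\tau Z_\tau|$ exceeds $\sqrt{6\nu\ln T}$ at some time with conditional probability at most $2T^{-3}$. Lemma 3.2 bounds the total failure probability by $2T^{-2}(1+2\Gamma\ln(LT))=o(1)$. □

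### Appendix B. Proof of Proposition 3.3

Each term counted in $B_t(\lambda)$ is at most $1-L(1-Z_\tau)$.

*Part (a).* By dominated convergence, as $L\to\infty$,
$$\mathbb E\,e^{\theta(1-L(1-Z))}\longrightarrow\mathbb P(Z=1)\,e^\theta<1 .$$
For large $L$, the process $e^{\theta B_t(\lambda)}$ is therefore a supermartingale for each $\lambda$. Ville's inequality and a union bound over the possible scales give a failure probability of at most
$$(2+2\Gamma\ln R)\,e^{-\kappa}\,T^{-2}\le(2+2T)/T^2 .$$

*Part (b).* Using additional independent randomness, define Bernoulli variables $\omega_\tau$ with mean $p$ such that $\omega_\tau=1$ whenever $Z_\tau=1$. Each pair $(Z_\tau,\omega_\tau)$ is independent of the past. Put
$$Q_\tau=\begin{cases}u/p&\text{if }\omega_\tau=1,\\(1-u)/(1-p)&\text{if }\omega_\tau=0.\end{cases}$$
Then $\mathbb EQ_\tau=1$ and $\mathbb E[-\ln Q_\tau]=D(u)$. Moreover, as $L\to\infty$,
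$$\mathbb E\big[Q_\tau e^{\theta(1-L(1-Z_\tau))}\big]\longrightarrow\frac up\,\mathbb P(Z=1)\,e^\theta\le ue^\theta<1 .$$
For large $L$, the process $e^{\theta B_t(\lambda)}\prod_{\tau\le t}Q_\tau$ is therefore a supermartingale. The union bound of part (a) shows that, w.h.p., for all $t$ with $m_t>0$,
$$\theta B_t(\lambda_t)\le\kappa+2\ln T-\sum_{\tau\le t}\ln Q_\tau .$$
Since $D(u)\ge0$, Kolmogorov's inequality gives $\max_{t\le T}\big(-\sum_{\tau\le t}\ln Q_\tau\big)\le(D(u)+\delta)T$ w.h.p.

*Part (c).* Choose $L$ as in part (a), and open $\lambda$ when $x_\tau(\lambda)\in[1,1/\eta]$. Any term counted before the opening has $x_\tau(\lambda)>1/\eta$. It is at most 1, and it is negative if $Z_\tau\le1-\eta$. These terms therefore sum to at most $\#\{\tau:Z_\tau>1-\eta\}$.

From the opening period onward, the sum exceeds $(\ln\ln(1/\eta)+3\ln T)/\theta$ with conditional probability at most $1/(T^3\ln(1/\eta))$. By Lemma 3.2, the total failure probability is at most $(1+2T)/T^2$.

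This proves (c) in the stronger form with the one-sided count $\#\{\tau:Z_\tau>1-\eta\}$, as used in Section 3.4.1. □

### Appendix C. Proof of Proposition 3.4

Put $u=(p-f)/(1-f)$. We describe a block of $\ell$ periods on the interval $[0,1]$, and then repeat it.

Start with the uniform density $\pi_0$. In period $t$, let $j_t$ be the point with $\int_0^{j_t}\pi_{t-1}=f$. Obtain $\pi_t$ by multiplying $\pi_{t-1}$ by the following factors.

| | Left of $j_t$ | Right of $j_t$ |
|---|---|---|
| $Z_t=1$ | $1/p$ | $u/p$ |
| $Z_t\ne1$ | $0$ | $(1-u)/(1-p)$ |

Since $f+(1-f)u=p$ and $(1-f)(1-u)=1-p$, each $\pi_t$ is a probability density. The factor in each column has mean 1. Hence $\pi_t(x)$ is a martingale for almost every $x$.

At the end of the block, draw a point $\xi$ with density $\pi_\ell$. The points $j_1,\dots,j_\ell$ cut $[0,1]$ into at most $\ell+1$ intervals. Let $J$ be the one containing $\xi$. The zero in the table ensures that, almost surely, $Z_t=1$ for every $j_t>\xi$.

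By the martingale property, the conditional density of $\xi$ given the first $t$ deviations is $\pi_t$. The events
$$\{\xi<j_t,\ Z_t=1\},\qquad\{\xi>j_t,\ Z_t=1\},\qquad\{\xi>j_t,\ Z_t\ne1\}$$
thus have probabilities $f$, $p-f$ and $1-p$. Summing over the block and using (2), we obtain
$$\mathbb E\,\#\{t:j_t>\xi\}=f\ell,\qquad\mathbb E\ln\pi_\ell(\xi)=\ell\,\Psi(f).$$

The density $\pi_\ell$ is constant on $J$. If $w_J$ denotes its mass there, then $-\ln|J|=\ln\pi_\ell(\xi)-\ln w_J$. Given the deviations, the expectation of $-\ln w_J$ is the entropy of a distribution on at most $\ell+1$ points. Therefore
$$\mathbb E\big[-\ln|J|\big]\le\ell\,\Psi(f)+\ln(\ell+1).$$

Fix $\ell$ such that $\ln(\ell+1)\le\delta\ell\,\Psi(f)/2$. Run $\lfloor n/\ell\rfloor$ blocks, each rescaled to the interval selected by the previous block. A point on either side of a selected interval remains on that side of all later intervals. The numbers of points on the right therefore add over the blocks, and so do the logarithms of the contraction factors. These quantities are bounded, and they are independent and identically distributed across blocks. The law of large numbers gives both claims. □
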